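# $O(\Delta)$ Spare Drones Resolve Conflicts of Maximum Degree $\Delta$ in the Multiple Drone-Delivery Scheduling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ drones with identical batteries serve deliveries along a truck route, and deliveries that overlap in time must use different drones. Let $\Delta$ be the maximum degree of the conflict graph. Anupam, Lu and Sragow collect at least the optimal reward with $2m+\Delta$ drones and deduce an $\frac{m}{2m+\Delta}$-approximation. We ask how many drones the conflicts themselves cost. We prove that any deliveries that fit into $m$ batteries when conflicts are ignored can be served without conflicts by $m+600\Delta$ drones, with no battery exceeded. Given the initial packing, the schedule is found in deterministic polynomial time. The bound holds for every conflict graph and is optimal up to the constant $600$. It yields a $(1-\eta)\frac{m}{m+600\Delta}$-approximation for MDSP for every fixed $\eta>0$, and a randomized additive $O(\Delta+\log OPT)$ approximation for bin packing with conflicts.

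## 1 Introduction

A truck that launches delivery drones along a fixed route faces two restrictions. Each drone has a limited battery, and no drone can make two deliveries at once. Betti Sorbelli et al. (2022) introduced the problem of maximizing reward under these restrictions, called it MDSP, and proved it NP-hard.

Suppose that each delivery conflicts with at most $\Delta$ others. Jana and Mandal (2022) schedule $m+\Delta$ drones greedily and keep the best $m$, which gives an $\frac{m}{2(m+\Delta)}$-approximation. Anupam, Lu and Sragow (2023) enlarge the fleet to $2m+\Delta$ and obtain $\frac{m}{2m+\Delta}$. In both algorithms, $\Delta$ spare drones take care of the conflicts. This works because the greedy packing already concedes a factor of two to the batteries, so it hardly matters which drone receives a job.

In this paper, we ask whether $O(\Delta)$ spare drones still suffice when nothing is conceded. That is, if some jobs fit into $m$ batteries, however tightly, can $m+O(\Delta)$ drones serve them without conflicts? The question is nontrivial even for $\Delta=1$: every battery may be exactly full, and every job may conflict with another job on its own drone.

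We show that the answer is yes, for every conflict graph of maximum degree $\Delta$. To our knowledge, no bound on the number of spare drones in terms of $\Delta$ alone was known for general costs. As a consequence, MDSP has an approximation factor that tends to $1$ as $\Delta/m$ tends to $0$.

Section 2 defines the problem and reviews related results. Section 3 describes and analyzes our algorithm. Its main tool, a mixing lemma for sorted sequences of numbers, is proved in Section 4. Section 5 concludes with open questions.

## 2 Problem Definition

An instance has $m$ drones and $n$ jobs, with the following rational data.

- Every drone has battery capacity $B$. We scale so that $B=1$.
- Job $j$ has an energy cost $c_j\in[0,1]$ and a reward $p_j\ge0$.
- Job $j$ has a time interval $I_j$. Two jobs *conflict* if their intervals intersect.

An *assignment* is a set $S$ of jobs given to one drone. Its *load* is $\mathcal W(S)=\sum_{j\in S}c_j$ and its reward is $\mathcal P(S)=\sum_{j\in S}p_j$. It is *feasible* if $\mathcal W(S)\le1$, and *compatible* if no two of its jobs conflict. MDSP asks for $m$ disjoint, feasible and compatible assignments of maximum total reward $OPT$. Dropping compatibility gives the multiple knapsack problem, whose optimum we denote by $OPT_0\ge OPT$.

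Throughout, $\Delta$ is the maximum degree of the conflict graph, as in the algorithms of Jana and Mandal (2022) and Anupam et al. (2023). It can be much larger than the number of jobs that overlap at a single time. We never use the interval structure, so the conflict graph may be arbitrary.

**Example.** Take $m-1$ jobs of cost $1$ with no conflicts, and $\Delta+1$ jobs of cost $1/(\Delta+1)$ that share one interval. They fit into $m$ batteries, but no two can share a drone. Hence $\Delta$ spare drones can be necessary. With unit rewards, $OPT=\frac{m}{m+\Delta}OPT_0$.

Serving all jobs with the fewest drones is known as bin packing with conflicts, or as drone-delivery packing (Jana and Mandal, 2026). Write $m^*$ for its optimum. Epstein and Levin (2008) give a $7/3$-approximation on interval graphs. The closest result to ours is the scheme of Jansen (1999), which uses $(1+\eta)m^*+O(d/\eta^2)$ bins on $d$-degenerate graphs. It applies with $d=\Delta$, but its error grows polynomially with $m^*$. For disjoint unions of cliques, Doron-Arad et al. (2022) achieve $m^*+o(m^*)$. When each clique consists of $k$ copies of one item, Baghel et al. (2026) achieve $m^*+O(k\log^2m^*)$.

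If all costs are equal, the theorem of Hajnal and Szemerédi (1970) answers our question with $\max\{m,\Delta+1\}$ drones. Barman and Viswanathan (2026) prove weighted versions of that theorem. These balance the loads only after one job is removed, so they do not enforce a hard capacity.

## 3 Algorithms with Spare Drones

### 3.1 The Earlier Greedy Algorithms

The algorithm of Jana and Mandal (2022) takes jobs in order of reward per unit cost and lets each drone exceed its battery by one job. A job is blocked on at most $\Delta$ drones, so a fleet of $m+\Delta$ always has a place for it until $m$ drones are overfull. Anupam et al. (2023) split each overfull assignment between two drones. This gives $2m+\Delta$ feasible assignments of total reward at least $OPT$, of which they keep the best $m$. We reuse the blocking observation and this last step.

A stronger baseline is $1-1/e-\eta$, for every $\Delta$. It follows by applying the separable assignment algorithm of Fleischer et al. (2011) to the single-drone FPTAS of Jana and Mandal (2022). Doron-Arad and Shachnai (2023) use the same approach for other conflict graphs.

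### 3.2 A Repacking Algorithm with $600\Delta$ Spare Drones

The input is a family of $m$ disjoint feasible assignments, not necessarily compatible. Only their jobs are considered. We assume $\Delta\ge1$, since otherwise there is nothing to do.

#### 3.2.1 Definitions

**Definition 1 (Classes).** For $r=2,4,8,\dots$, *class $r$* consists of the jobs with cost in $(1/r,2/r]$. Its *list* is a fixed ordering of these jobs by non-increasing cost.

A feasible assignment has fewer than $r$ jobs of cost greater than $1/r$.

**Definition 2 (Windows).** For a class $r\ge2^{132}$, let $K\ge 2^{12}$ be the largest power of $4$ with $K^{11}\le r$. Put
$$q=K^{10},\qquad M=\Delta r/\sqrt K,\qquad b=M/q.$$
These are integers, and $q\le r/K$. Cut the list into *windows* of $M$ consecutive jobs; the last window may be shorter.

We will see that the conflicts of one class can be removed by giving up a total load of $2\Delta$. This alone is not enough, because the number of classes is unbounded. The loss is much smaller if every drone owns few jobs in each window. The following lemma lets us reach that situation without increasing any load.

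**Lemma 1 (Mixing).** *Let $K\ge2^{12}$ be a power of two, let $q=K^{10}$, and let $2\ge\mu_1\ge\dots\ge\mu_N\ge1$. There are a set $E\subseteq\{1,\dots,N\}$ with $|E|<q$ and nonnegative integers $A_{ij}$, for $i\notin E$ and $1\le j\le N$, such that:*

1. *$A_{ij}\le6q/K$, and $\sum_{i\notin E}A_{ij}\le q$ for every $j$;*
2. *$\sigma_i:=q\mu_i-\sum_jA_{ij}\mu_j\ge0$ for every $i\notin E$;*
3. *$\sum_{i\notin E}\sigma_i\le5q$.*

*For rational $\mu_i$, they can be computed in time polynomial in $Nq$ and the input length.*

The proof is in Section 4.

#### 3.2.2 Algorithm Description

We use two procedures. The classes, and the shift by two batches in the first procedure, follow the grouping methods of Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). The chunks resemble the glued items of Rothvoss (2013).

**Spread$(r)$**, for $r\ge2^{132}$:

- In each window, divide each drone's jobs into *chunks* of exactly $q$ jobs and fewer than $q$ *loose* jobs. Loose jobs stay where they are.
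- Order the chunks by the list position of their last job. Cut this sequence into $N$ full *batches* of $b$ chunks, and possibly one incomplete batch. Let $\mu_i$ be $r$ times the smallest cost in batch $i$, and apply Lemma 1.
- Take all chunks off their drones. *Replace* each chunk of a full batch $i\notin E$ by $A_{ij}$ jobs of batch $j+2$ for every $j\le N-2$, using no job twice.
- The other chunks are not replaced. Their drones are *marked for class $r$*.

**Repair$(r)$**, for any $r$: Take all class-$r$ jobs off their drones, remembering their owners. Some jobs may have no owner. Then perform the following step for each job $j$ in list order.

- If $j$ has an owner, open a *slot* of size $c_j$ on that drone.
- Consider the open slots on drones that hold no job of cost greater than $1/r$ conflicting with $j$. Put $j$ into the oldest such slot and close it. If there is none, leave $j$ unassigned.

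**Algorithm 1: RepackMDSP**

1. Unassign all jobs of cost zero.
2. For each nonempty class $r$ in increasing order, run Spread$(r)$ if $r\ge2^{132}$, and then run Repair$(r)$.
3. Take the unassigned jobs in order of non-increasing cost. Add each to any of the $m$ drones whose assignment stays feasible and compatible. If there is none, *reject* the job.
4. Take the rejected jobs in the same order. Add each to any spare drone whose assignment stays feasible and compatible, opening a new spare drone if there is none.

#### 3.2.3 Runtime and Feasibility

**Lemma 2.** *Spread$(r)$ is well defined, increases no drone's class-$r$ load, and marks at most $M$ drones. The replacements lose a total load of at most $11M/r$. Afterwards, each drone owns at most $13r/K$ jobs in each window.*

*Proof.* The $\mu_i$ are non-increasing and lie in $(1,2]$, so Lemma 1 applies. Batch $j+2$ has $bq$ jobs and is asked for $b\sum_iA_{ij}\le bq$ of them. At most $(|E|+1)b\le M$ chunks are not replaced.

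A window contains at most $b$ chunks, and they are consecutive. It therefore meets at most two batches, which are consecutive. Hence every job of batch $j+2$ costs at most $\mu_j/r$. A replacement in batch $i$ thus costs at most $\sum_jA_{ij}\mu_j/r\le q\mu_i/r$, which is at most the cost of the chunk it replaces.

Put $\mu_i=2$ for $i\le0$ and $\mu_i=0$ for $i>N$. A chunk of batch $i$ costs at most $q\mu_{i-2}/r$, and its replacement costs at least $\sum_jA_{ij}\mu_{j+2}/r$. The total loss is at most
$$\frac br\Big(q\sum_{i=1}^N(\mu_{i-2}-\mu_i)+\sum_{i\notin E}\sigma_i+q\sum_{j=1}^N(\mu_j-\mu_{j+2})\Big)\le\frac br(2q+5q+4q)=\frac{11M}r.$$

Finally, a drone had at most $r/q$ chunks. In any window it now owns at most $q+(r/q)\cdot2\cdot6q/K\le13r/K$ jobs. ∎

In Repair$(r)$, a job only enters a slot at least as large as itself. So Step 2 never increases the load of any drone in any class, and all assignments remain feasible. By induction on $r$, after Repair$(r)$ no drone holds two conflicting jobs of cost greater than $1/r$. Steps 3 and 4 preserve feasibility and compatibility, and they place every remaining job.

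There are at most $n$ nonempty classes, and $Nq\le n$ in every use of Lemma 1. The algorithm therefore runs in polynomial time.

#### 3.2.4 Number of Spare Drones

**Lemma 3.** *Repair$(r)$ decreases the total load by at most $2\Delta$. When it follows Spread$(r)$, it decreases the total load by at most $36M/r$.*

*Proof.* Number the jobs of the class in list order, and append a cost $0$ to the list. Let $Q_j$ be the number of slots open after step $j$, and let $Q=\max_jQ_j$. A slot loses its size minus the cost of the job placed in it, if any. The total loss is therefore
$$\sum_jQ_j(c_j-c_{j+1})\le2Q/r.$$

Suppose $Q>0$, and consider the first step after which $Q$ slots are open. That step opened a slot and closed none, so its job conflicts with a job on every drone that has an open slot. The $Q$ slots thus lie on at most $\Delta$ drones. Each drone has fewer than $r$ slots, so $Q\le\Delta r$. This proves the first claim.

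For the second claim, we bound how long a slot can stay open. In each step that it survives, the current job either conflicts with a job of cost greater than $1/r$ on the slot's drone, or takes an older slot. The drone's set of such jobs only grows during the scan and has fewer than $r$ members, so the first event occurs at most $\Delta r$ times. The second occurs at most $Q$ times.

Hence the $Q$ slots above were all opened within the last $\Delta r+Q$ steps. These steps meet at most $(\Delta r+Q)/M+2$ windows. By Lemma 2 and $\sqrt K\ge64$,
$$Q\le\frac{13\Delta r}{K}\Big(\frac{\Delta r+Q}{M}+2\Big)=13M+\frac{13}{\sqrt K}(Q+2M)\le13M+\frac{Q+2M}4.$$
Thus $Q\le18M$. ∎

**Theorem 1.** *Let the conflict graph be any graph of maximum degree $\Delta$. Given $m$ disjoint feasible assignments, one can partition their jobs into at most $m+600\Delta$ feasible and compatible assignments in deterministic polynomial time.*

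*Proof.* Run Algorithm 1, and let $V$ be the total cost of the rejected jobs. We first show that $V\le297\Delta$.

Suppose $V>0$. Let $x$ be the last rejected job of positive cost, and let $r_x$ be its class. Call the jobs of classes $r\le r_x$ *heavy*. Let $d_i$ be the heavy load of drone $i$ in the input, minus its heavy load at the moment $x$ is rejected. All rejected jobs of positive cost are heavy and are unassigned at that moment, so $V\le\sum_id_i$. There are three kinds of drones.

- At most $\Delta$ drones hold a job conflicting with $x$. Each has $d_i\le1$.
- Consider any other drone that is marked for some class $r\le r_x$. Its load exceeds $1-c_x$, because $x$ was rejected. Its non-heavy load has not increased, because Step 3 has so far handled only heavy jobs. Hence $d_i<c_x\le2/r$. The drones marked for class $r$ contribute at most $2M/r$ in this way.
- For every remaining drone, $d_i$ is at most its loss from replacements and repairs.

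By Lemmas 2 and 3, each of the $131$ classes $r<2^{132}$ contributes at most $2\Delta$. Every other class contributes at most $(2+11+36)M/r=49\Delta/\sqrt K$. Each value $K=4^s$, with $s\ge6$, belongs to $22$ classes. Therefore
$$V\le\Delta+262\Delta+22\cdot49\,\Delta\sum_{s\ge6}2^{-s}<297\Delta.$$

Now consider the job that opens the last spare drone. If it costs more than $1/2$, then all earlier spare drones have load above $1/2$. Otherwise, all but at most $\Delta$ of them do. So the number of spare drones is at most $2V+\Delta+1\le600\Delta$. ∎

#### 3.2.5 Approximation Factor

We use two published results. For every fixed $\eta>0$, multiple knapsack has a polynomial-time $(1-\eta)$-approximation (Chekuri and Khanna, 2005). A bin packing instance with optimum $m_0$ can be packed into $m_0+O(\log m_0)$ bins by a randomized algorithm in expected polynomial time (Hoberg and Rothvoss, 2017).

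**Theorem 2.** *Every MDSP instance whose conflict graph has maximum degree $\Delta$ satisfies*
$$OPT\ge\frac{m}{m+600\Delta}\,OPT_0.$$
*For every fixed $\eta>0$, MDSP has a deterministic polynomial-time $(1-\eta)\frac{m}{m+600\Delta}$-approximation.*

*Proof.* Apply Theorem 1 to a multiple knapsack solution and keep the $m$ assignments of highest reward. They retain at least the fraction $m/(m+600\Delta)$ of its reward. Starting from an optimal solution gives the inequality. Starting from a $(1-\eta)$-approximate solution gives the algorithm. ∎

Together with the example in Section 2, this shows that the worst-case ratio $OPT_0/OPT$ is $1+\Theta(\Delta/m)$. For small $\eta$, our factor exceeds $\frac m{2m+\Delta}$ when $m\ge600\Delta$, and exceeds $1-1/e$ when $m\ge1100\Delta$. It gives no improvement when $\Delta$ is close to $m$.

**Theorem 3.** *For every conflict graph of maximum degree $\Delta$, a randomized algorithm schedules all jobs on $m^*+600\Delta+O(\log m^*)$ drones in expected polynomial time.*

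*Proof.* The optimum without conflicts is some $m_0\le m^*$. Apply Theorem 1 to the packing of Hoberg and Rothvoss. ∎

For constant $\Delta$, this matches their guarantee for ordinary bin packing. For the problem of Baghel et al. (2026), where $\Delta=k-1$, the additive error is $O(k+\log m^*)$.

## 4 Proof of the Mixing Lemma

Put the last $N\bmod K$ indices into $E$, and discard their rows and columns. We may then assume that $N=TK$ with $T\ge1$. In this section, set $\mu_{N+1}=1$ and $\varepsilon=1/(32K)$.

**Definition 3 (Tokens).** For each $j\le N$ there are $q$ *tokens* of *origin* $j$, each with initial *value* $\mu_j$. Each row $i\le N$ will hold $q$ tokens. Its *excess* is their total value minus $q\mu_i$. We may swap tokens between rows and lower their values. A token of origin $j$ and value $v$ *covers* the points of $(v,\mu_j]$.

We first deal the tokens so that every row holds many different origins. We then make the excess of every row outside $E$ nonpositive by passing value towards rows with smaller $\mu_i$. Each row changes only a few tokens, and no point ends up covered more than $2q$ times. Finally, we convert the tokens into the matrix $A$.

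### 4.1 Blocks and Teams

For $t\le T$, *block* $t$ consists of the indices $(t-1)K+1,\dots,tK$. Its interval is $J_t=[\mu_{tK+1},\mu_{(t-1)K+1}]$, of length $\ell_t$. Its *top tokens* are the $q$ tokens of origin $(t-1)K+1$. We add a dummy block $T+1$ with $J_{T+1}=[0,1]$ and no rows or tokens.

**Definition 4 (Hidden and exposed blocks).** Let $J_u^+$ be $J_u$ extended by a margin of length $\varepsilon\ell_u$ on each side. Block $t$ is *hidden* if $J_t\subseteq J_u^+$ for some $u\ne t$, and *exposed* otherwise. A *run* is a maximal sequence of consecutive hidden blocks.

A block hidden by $u$ lies in a margin of $u$. The dummy block is exposed, and every block of length zero is hidden.

For a run $R$, let $\ell(R)$ be its total length, and let $u(R)$ be a longest one of its one or two exposed neighbors. A block beyond a neighbor cannot hide a block of $R$, since it would hide that neighbor too. So $R$ is contained in the margins of its own blocks and one margin of each neighbor. This gives $\ell(R)\le2\varepsilon\ell(R)+2\varepsilon\ell_{u(R)}$, and hence
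$$\ell(R)\le4\varepsilon\ell_{u(R)}=\frac{\ell_{u(R)}}{8K}.\tag{1}$$

We now deal the tokens. The rows of each block receive all the tokens of one block, and each row gets $q/K$ tokens of each of the $K$ origins.

- An exposed block receives its own tokens.
- In a run $R=\{t_1,\dots,t_2\}$, each block $t<t_2$ receives the tokens of block $t+1$. Its rows have nonpositive excess.
- The last block $t_2$ receives the tokens of block $t_1$. Each of its rows has excess at most $q\ell(R)$.

For each $t\le T$, choose one of the rows that received the tokens of block $t$, and call it the *host* of $t$. If $t$ is exposed, lower the top tokens held by the other $K-1$ rows to $\min J_t$.

**Definition 5 (Teams).** The *team* of an exposed block $u$ consists of its own rows and the rows of the last block of every run $R$ with $u(R)=u$. Its *position* is $y_u=\max J_u$. Its *scale* is the integer power of two $\delta$ with $\delta/2<\ell_u\le\delta$.

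The team of $u\le T$ has between $K$ and $3K$ rows. All its tokens have values within $2\delta$ of $y_u$, and each of its rows has excess at most $q\delta$. By (1), its total excess is at most
$$-\Big(1-\frac1K\Big)q\ell_u+2\cdot\frac{q\ell_u}8\le-\frac{q\delta}4.\tag{2}$$
The dummy block's team has at most $K$ rows and total excess at most $q/8$.

For each scale $\delta$, put
$$w=K^7\delta,\qquad D=4Kq\delta,\qquad a=D/w=4K^4.$$
Add to $E$ the rows of all teams with $4w\ge\varepsilon$. These include the dummy block's team. Each of the others has $\ell_u>1/(256K^8)$, and $\sum_{u\le T}\ell_u\le1$. Counting the indices discarded at the start, we get $|E|\le768K^9+2K<q$.

In the next two subsections, "team" refers only to the remaining teams.

### 4.2 Lines and Relays

For each scale $\delta$, sort its teams by decreasing position and distribute them cyclically among $K^3$ *lines*. Consecutive teams on a line are more than $K^3\delta/2$ apart.

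The *grid points* of scale $\delta$ are the odd multiples of $w/2$. Different scales have disjoint grids. We insert *relays* into each nonempty line as follows.

- Between consecutive teams at positions $y>y'$ with $y-y'>5w$, insert a relay at every grid point in $[y'+2w,\,y-2w]$.
- After the last team, at position $y$, insert a relay at every grid point in $[0,\,y-2w]$.

A relay next to a team is at distance between $2w$ and $3w$ from it. Relays on different lines are distinct objects, even if they lie at the same point.

**Definition 6 (Active relays).** Let
$$h(x)=\max_{u\le T+1}\big(\varepsilon\ell_u-\operatorname{dist}(x,J_u)\big).$$
This function is $1$-Lipschitz. A relay at $z$ is *active* if $h(z)\le4w$, where $w$ belongs to the scale of its line.

**Lemma 4.** *Every relay next to a team is active. Every relay in $[0,1]$, including the last relay of each line, is inactive. Each interval $J_t$ contains at most $257K^4$ active relays over all scales.*

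*Proof.* Let $u$ be exposed and let $v\ne u$. Some point of $J_u$ lies outside $J_v^+$, so $\varepsilon\ell_v-\operatorname{dist}(y_u,J_v)<\ell_u$. Hence $h(y_u)\le\ell_u\le\delta$, and a relay next to the team has $h(z)\le\delta+3w\le4w$. On $[0,1]$, the dummy block gives $h\ge\varepsilon>4w$.

An active relay in $J_t$ satisfies $\varepsilon\ell_t\le h(z)\le4w$. If $\ell_t>0$, let $w_0$ be the least power of two with $w_0\ge\varepsilon\ell_t/4$. All these relays lie at multiples of $w_0/2$, so they occupy at most $8/\varepsilon+1\le257K$ points. This bound is trivial if $\ell_t=0$. Each point belongs to one scale, and hence to at most $K^3$ lines. ∎

An active relay at $z$ lies in $(\min J_t,\max J_t]$ for exactly one $t\le T$. Reserve for it $2a$ top tokens held by the host of $t$, and lower them to $z$. The host has enough top tokens, because
$$257K^4\cdot2a=2056K^8\le K^9=q/K.$$

### 4.3 Transfers

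A relay will use only its reserved tokens, and a team only the non-top tokens dealt to it. No token is used twice. We account for the relays separately: when we compare the excesses of a team's rows, we ignore all changes caused by relays that they host.

Process each line from top to bottom. For consecutive members $X$ above $Y$, do the following.

- If $X$ is an inactive relay, do nothing.
- If $X$ is an active relay and $Y$ is an inactive relay, lower $a$ unused tokens of $X$ by $w$.
- Otherwise, repeatedly swap an unused token of $X$ with an unused token of $Y$. If $X$ is a team, it uses a row of largest current excess. If $Y$ is a team, it uses a row of smallest current excess. If $X$ is a relay, stop once the total value moved from $X$ to $Y$ is at least $D$. If $X$ is a team, stop once it exceeds $D-6w$.

By the distance bounds in Section 4.2, each swap moves between $K^3\delta/4$ and $6w$ from $X$ to $Y$. It moves at least $w$ if one of them is a relay, and exactly $w$ if both are. A pair containing a relay therefore makes at most $a$ swaps, and every pair makes at most $4D/(K^3\delta)=16q/K^2\le q/K$ swaps. So there are always enough unused tokens.

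**Lemma 5.** *No relay increases the excess of its host. After the transfers, every row outside $E$ has nonpositive excess.*

*Proof.* An active relay receives at most $D$. It is not last on its line, so it then gives away or loses at least $D$. This proves the first claim, and it settles the rows that belong to no team.

Consider a team with $\nu$ rows. It first receives at most $D+6w$, and then gives away more than $D-6w$. Since $\nu\le3K$, we have
$$\theta:=\frac{D-q\delta/8}{\nu}\ge q\delta\qquad\text{and}\qquad 6w(\nu+1)\le\frac{q\delta}8.$$
Initially every row has excess at most $\theta$. A row that receives value has at most the average excess beforehand. By (2), its excess afterwards is at most
$$\frac{D+6w-q\delta/4}{\nu}+6w\le\theta.$$
So every row has excess at most $\theta$ when the team starts giving.

Suppose that some row ends with positive excess. Then the largest excess was positive throughout the giving phase, so every row that gave ends above $-6w$. Each row therefore gave less than $\theta+6w$. The team gave less than
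$$\nu(\theta+6w)=D-q\delta/8+6w\nu\le D-6w,$$
which is a contradiction. ∎

**Lemma 6.** *Every point $x$ is covered by at most $2q$ tokens.*

*Proof.* Only top tokens are lowered. The first lowering of a top token of block $t$ covers only points of $(\min J_t,\max J_t]$. These intervals are disjoint, so first lowerings account for at most $q$ tokens at $x$.

A second lowering covers an interval $(z-w,z]$ with $h(z)\le4w<h(z-w)$. If this interval contains $x$, then $3w<h(x)\le5w$. At most one power of two $w$ satisfies these inequalities, and $w$ and $x$ determine $z$. Second lowerings therefore account for at most $K^3a\le q$ tokens at $x$. ∎

### 4.4 Constructing the Matrix

Sort all $Nq$ tokens by non-increasing value, breaking ties by increasing origin. For $1\le j\le N-2$, assign *column* $j+2$ to the tokens in positions $(j-1)q+1,\dots,jq$. Drop the last $2q$ tokens. Let $A_{ij}$ be the number of tokens of column $j$ held by row $i$. For now, we define $A_{ij}$ and $\sigma_i$ for the rows in $E$ as well. We check the three properties of Lemma 1.

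*Property 1.* Each column has at most $q$ tokens. Consider a token of origin $j$ that was never lowered. Only tokens of origin at most $j$ precede it. Every token of smaller origin precedes it, unless that token covers $\mu_j$. By Lemma 6, its position lies in $((j-3)q,\,jq]$. So its column, if it has one, is $j$, $j+1$ or $j+2$.

The non-top tokens that a row has kept since the deal thus contribute at most $3q/K$ to any column. The row holds at most $3q/K$ other tokens: $q/K$ top tokens or their replacements, and at most $2q/K$ tokens from team swaps. Hence $A_{ij}\le6q/K$.

*Property 2.* A token of origin at most $j+2$ has value at least $\mu_{j+2}$ unless it covers $\mu_{j+2}$. By Lemma 6, at least $jq$ tokens have value at least $\mu_{j+2}$. These include all tokens of column $j+2$. Since all values are nonnegative, $\sigma_i$ is at least the negative of the excess of row $i$. Lemma 5 now gives $\sigma_i\ge0$ for $i\notin E$.

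*Property 3.* Summing over all $N$ rows gives $\sum_i\sigma_i=q(\mu_1+\mu_2)\le4q$. The teams placed in $E$ have total excess at most $q/8$, by (2), the bound for the dummy block's team, and Lemma 5. Hence $\sum_{i\notin E}\sigma_i\le4q+q/8\le5q$.

For the running time, the inactive relays need not be listed. The proof of Lemma 4 gives $O(K)$ candidate points per block, from which all active relays can be found. Every token is swapped at most once and lowered at most twice. The construction therefore takes polynomial time, which completes the proof of Lemma 1. ∎

## 5 Conclusion

We have shown that conflicts of maximum degree $\Delta$ cost $\Theta(\Delta)$ additional drones in the worst case, whatever the size of the fleet. Any packing computed without regard to conflicts can be repaired at this cost in polynomial time. This transfers the guarantees for multiple knapsack and bin packing to drone scheduling, with a loss governed by $\Delta$.

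Two questions remain. First, we have not optimized the constant $600$, and we know no instance that needs more than $\Delta$ spare drones. Do $m+\Delta$ drones always suffice? Second, can the maximum degree be replaced by the largest number of jobs that overlap at one time? Our proof does not give this, because Lemma 3 needs every job to have few conflicts.
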